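# Variance-Optimal Arm Selection: Misallocation up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper studies how rarely a learner can pull suboptimal arms when the goal is to play the arm of highest variance among $K$ arms with rewards in $[0,1]$. Khurshid, Ghatak and Abdulla bounded this misallocation by $8\sum_i\delta_i^{-2}\log n+\mathcal O(1)$, where $n$ is the horizon and the $\delta_i$ are the variance gaps. For arms with bounded densities, later work attains the optimal leading term $\sum_i D_i^{-1}\log n$ with an $o(\log n)$ remainder, where $D_i$ is a minimal KL divergence. We determine the next term. Our algorithm, `MIX-VV`, pulls arm $i$ at most $5\delta_i^{-2}\log n$ times in expectation for every $n\ge2$. If the largest variance is below $1/4$, it also pulls that arm at most $D_i^{-1}(\log n-\kappa_i\log\log n)+\mathcal O(1)$ times, where an explicit criterion gives $\kappa_i=3$ or $\kappa_i=5/2$. When the horizon is unknown, the coefficients become $2$ and $3/2$. Lower bounds with $\mathcal O(1)$ remainders show that all four coefficients are optimal among policies with a uniform $\sum_i\delta_i^{-2}\log n$ guarantee. The same results hold for mean maximization, where they improve the known bound with numerator $\log n-\log\log n$.

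## I. Introduction and Motivation

In some sequential decision problems, dispersion is the quantity of interest. The buyer of a call option, for example, benefits from a volatile asset. Khurshid, Ghatak and Abdulla [1] model such problems as a multi-armed bandit in which every pull of an arm of non-maximal variance costs one unit. Their main theorem bounds the expected total cost, or misallocation, of the algorithm `UCB-VV` by

$$\mathcal M(n)\le 8\sum_{i\ne *}\frac{\log n}{\delta_i^2}+1+\frac{\pi^2}{3}.\tag{1}$$

This bound holds for every instance and horizon, but it is far from the best possible on a given instance. We ask how small the misallocation can be for a policy that keeps a guarantee of the form (1), and we answer up to a term that is bounded in $n$.

### A. Related work

*1) Literature in bandit setting:* The optimal coefficient of $\log n$ goes back to [2], [3]. Chang and Tan [4] extended it to general risk functionals. Chang [5, Theorem 1] shows that nonparametric Thompson sampling attains it for continuous functionals, including the variance, when the arms have bounded densities. The remainder there is $o(\log n)$, and we know of no sharper result for the variance. Ramdas [6] characterizes the models in which the leading term is attainable for the mean.

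Second-order terms have been studied for the mean. Honda and Takemura [7] obtained a negative term of order $\log\log n$. For a known horizon, Garivier *et al.* [8, Theorem 2] bound the pulls of arm $i$ by $D_i^{-1}(\log n-\log\log n)+\mathcal O(1)$. Garivier, Ménard and Stoltz [9, Section 4] prove the lower bound $D_i^{-1}\log n-\mathcal O(\log\log n)$ for policies with a uniform $\delta_i^{-2}\log n$ guarantee. These results identify the order of the second term but not its coefficient.

In parametric models, refined confidence levels appear in Lai [10] and Lattimore [11]. Lai's levels $\log(n/s)+\xi\log\log(n/s)$ with $\xi>-3/2$, evaluated at $s\asymp\log n$ samples, already point to the number $5/2$.

*2) Literature in sequential testing:* Our index uses the method of mixtures [12]. Mixtures of bets, and of the dual variables of a minimal KL divergence, are developed in [13]–[16]. Confidence sequences for the variance are given in [17]. Pollak [18] showed that adapting to an unknown alternative costs a sequential test half an iterated logarithm. Rissanen [19] proved the analogous almost-everywhere lower bound in universal coding. The same effect separates our coefficients $3$ and $5/2$.

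### B. Contributions and Organization

1. **Misallocation algorithm:** We propose `MIX-VV`, which improves (1) for all $n\ge2$ and has an explicit negative second-order term. No density assumption is needed (Section II-C).

2. **Optimality:** We prove matching lower bounds (Section II-E). The optimal coefficient of $-D_i^{-1}\log\log n$ depends on the type of the arm (Definition 3), as follows.

   | | Boundary arm | Interior arm |
   |---|---|---|
   | Horizon known | $3$ | $5/2$ |
   | Horizon unknown | $2$ | $3/2$ |

   For interior arms, the lower bound holds on average over arbitrarily small perturbations of the instance, and we show that it cannot hold pointwise. For an unknown horizon, it holds along a positive fraction of the dyadic horizons.

   **Key novelty in 1) and 2):** We multiply each bet in the mixture by a power of the sample size. The power is chosen so that underestimating a variance by $\epsilon$ has probability proportional to at most $\epsilon^{-2}$, which is exactly what (1) permits.

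3. **Extension to the mean:** The same table holds for the classical bandit problem on $[0,1]$ (Section III).

## II. Problem Formulation for Misallocation

Let $\mathcal P$ be the set of distributions on $[0,1]$. Write $\mu(\nu)$ for the mean, $V(\nu)$ for the variance and $I(\nu,\nu')$ for the KL divergence. An instance consists of $K\ge2$ arms $\nu_1,\dots,\nu_K\in\mathcal P$ with variances $\sigma_i^2$, of which a unique arm $*$ has the largest. Put $\delta_i=\sigma_*^2-\sigma_i^2$.

The $j$th pull of arm $i$ returns $X_{i,j}\sim\nu_i$, and all these variables are independent. Let $s_i(t)$ count the pulls of arm $i$ in rounds $1,\dots,t$. Let $\bar V_{i,s}$ be the unbiased sample variance of its first $s\ge2$ rewards.

### A. Preliminaries for upper bound

**Definition 1.** The misallocation is $\mathcal M(n)=\sum_{i\neq *}\mathbb E[s_i(n)]$. A *horizon-aware* policy may use a different rule for each $n$, whereas an *anytime* policy uses one rule for all $n$. We set $\chi=0$ in the first case and $\chi=1$ in the second.

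**Definition 2.** For $V(\nu)<v<1/4$, let
$$D(\nu,v)=\inf\{I(\nu,\nu'):\nu'\in\mathcal P,\ V(\nu')>v\}.$$

We describe $D$ through nonnegative concave quadratics. For $\theta=(a,b)\in\Theta=[0,\infty)^2$, put $m_\theta=(1-a+b)/2$, $r_\theta=a+m_\theta^2$ and
$$q_\theta(x)=x(1-x)+a(1-x)+bx=r_\theta-(x-m_\theta)^2 .$$
Each pair $(m,r)$ with $r\ge\max\{m^2,(1-m)^2\}$ comes from exactly one $\theta$. Also, $r_\theta\ge q_\theta(1/2)=1/4+(a+b)/2$. For $v\in[0,1/4)$, define $\lambda_{\theta,v}=1/(r_\theta-v)$ and the bet

$$f_{\theta,v}(x)=\lambda_{\theta,v}\,q_\theta(x)=1+\lambda_{\theta,v}\big(v-(x-m_\theta)^2\big).\tag{2}$$

On $[0,1]$, and for every $\nu\in\mathcal P$,

$$0\le f_{\theta,v}\le1+\lambda_{\theta,v},\qquad \mathbb E_\nu f_{\theta,v}=1-\lambda_{\theta,v}\big[V(\nu)-v+(m_\theta-\mu(\nu))^2\big].\tag{3}$$

The next lemma is the variance analogue of the duality used for the mean in [7].

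**Lemma 1.** *Let $V(\nu)<v<1/4$. There is exactly one $\theta\in\Theta$ for which some $\nu^\dagger\in\mathcal P$ satisfies*

$$V(\nu^\dagger)=v,\qquad d\nu=f_{\theta,v}\,d\nu^\dagger.\tag{4}$$

*For this $\theta$, we have $\mathbb E_\nu[1/f_{\theta,v}]\le1$ and*
$$2(v-V(\nu))^2\le D(\nu,v)=\mathbb E_\nu\log f_{\theta,v}<\infty .$$

*Proof:* See Appendix A. ∎

**Definition 3.** Set $\kappa(\theta)=5/2$ if all coordinates of $\theta$ are positive, and $\kappa(\theta)=3$ otherwise. Suppose $\sigma_*^2<1/4$ and $i\ne*$. Let $\theta_i,\nu_i^\dagger$ be given by Lemma 1 for $(\nu_i,\sigma_*^2)$, and put $D_i=D(\nu_i,\sigma_*^2)$ and $\kappa_i=\kappa(\theta_i)$. Arm $i$ is *interior* if $\kappa_i=5/2$ and *boundary* if $\kappa_i=3$.

The condition $\sigma_*^2<1/4$ only excludes a best arm that is the fair coin on $\{0,1\}$.

Both types occur. If $\mathbb E_{\nu_i}[1/X]=\mathbb E_{\nu_i}[1/(1-X)]=\infty$, the bet of Lemma 1 cannot vanish at an endpoint, so the arm is interior. This covers nondegenerate Bernoulli arms. If $\nu_i$ is symmetric about $1/2$ and $(1/4-\sigma_*^2)\,\mathbb E_{\nu_i}[1/(X(1-X))]\le1$, the arm is boundary. Indeed, (4) then holds with $\theta=0$ once the missing mass of $\nu^\dagger$ is split equally between $0$ and $1$.

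### B. `MIX-VV` Algorithm

Let $\Pi$ be the law of $(a,b)$ with independent coordinates, each equal to $0$ with probability $1/2$ and standard exponential otherwise. Let $p(0)=2$, and $p(\theta)=5/2$ for $\theta\ne0$. For observations $X_1,X_2,\dots$, define

$$W_s(v)=\int_\Theta (s\lambda_{\theta,v})^{p(\theta)}\prod_{j=1}^s f_{\theta,v}(X_j)\,\Pi(d\theta).\tag{5}$$

Write $W_{i,s}$ when the observations come from arm $i$, and let
$$U_{i,s}(g)=\sup\Big(\{0\}\cup\big\{v\in[0,\tfrac14):\max_{1\le k\le s}W_{i,k}(v)\le g\big\}\Big).$$
Each $W_{i,k}$ is continuous and nondecreasing in $v$. Hence, for $0<v<1/4$,

$$U_{i,s}(g)\ge v\iff\max_{1\le k\le s}W_{i,k}(v)\le g.\tag{6}$$

> **Algorithm 1: `MIX-VV`**
>
> **Parameter:** $g_t=100\,n/\log n$ (horizon-aware) or $g_t=100\,t$ (anytime).
>
> In each round $t$:
> 1. For each arm $i$, let $s=s_i(t-1)$. Set $B_i(t)=\infty$ if $s<2$. Otherwise set
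> $$B_i(t)=\min\Big\{\bar V_{i,s}+\sqrt{\tfrac{2\log t}{s}},\ U_{i,s}(g_t)\Big\}.$$
> 2. Play an arm that maximizes $B_i(t)$.

The first entry of the minimum is the `UCB-VV` index of [1].

### C. Upper bound on misallocation of `MIX-VV`

We need two properties of $W_s$. The first protects the best arm, and the second limits the pulls of the other arms.

**Lemma 2** (Concentration). *Let $X_1,X_2,\dots$ be i.i.d. from $\nu\in\mathcal P$, with $V(\nu)\ge v+\epsilon$, $v\ge0$ and $\epsilon>0$. There is a constant $C_\epsilon$, depending only on $\epsilon$, such that for all $g>0$,*
$$\mathbb P\Big(\sup_{s\ge1}W_s(v)>g\Big)\le\min\Big\{\frac1{g\epsilon^2},\ \frac{C_\epsilon}{g^{1+\epsilon/2}}\Big\}.$$

*Proof:* See Appendix B. ∎

**Lemma 3** (Growth). *Fix $\theta\in\Theta$ and $v\in(0,1/4)$. There is $c>0$ such that for all $s\ge1$, all $\epsilon\in[0,v]$ and all observations in $[0,1]$,*
$$W_s(v-\epsilon)\ge c\,s^{\kappa(\theta)-1}e^{-s\epsilon\lambda_{\theta,v}}\prod_{j=1}^sf_{\theta,v}(X_j).$$

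*Proof:* See Appendix C. ∎

**Theorem 1.** *Both versions of `MIX-VV` satisfy the following on every instance, for every $i\ne*$.*

*(a) For all $n\ge2$, $\ \mathbb E[s_i(n)]\le5\log n/\delta_i^2$.*

*(b) If $\sigma_*^2<1/4$, then*
$$\mathbb E[s_i(n)]\le\frac{\log n-(\kappa_i-\chi)\log\log n}{D_i}+\mathcal O(1),$$
*where the $\mathcal O(1)$ term depends on the instance but not on $n$.*

*Proof:* See Appendix D. ∎

Summing over $i$ bounds $\mathcal M(n)$. Since $D_i\ge2\delta_i^2$, the leading coefficient in (b) is at least $16$ times smaller than that of (1).

### D. Preliminaries for lower bound

**Definition 4.** A policy for $K$ arms is *uniformly logarithmic* if there is $A<\infty$ such that $\mathcal M(n)\le A\sum_{j\ne*}\delta_j^{-2}\log n$ for all instances and all $n\ge2$.

This is a summed form of the uniform super-fast convergence of [9]. Every policy that satisfies (1) qualifies with $A=9$, and `MIX-VV` qualifies with $A=5$. All our optimality claims refer to this class.

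For an interior arm $i$, we consider the perturbations
$$\nu^u=\nu_i+u(\nu_i-\nu_i^\dagger),\qquad |u|\le\eta .$$
With $f=f_{\theta_i,\sigma_*^2}$, the density of $\nu^u$ with respect to $\nu_i^\dagger$ is $f^u=1+(1+u)(f-1)$. Since $f$ is positive on $[0,1]$, we can fix $\eta\in(0,1)$ such that $f^u$ is positive on $[0,1]$ and $V(\nu^u)\le\sigma_*^2-\delta_i/2$ for all $|u|\le\eta$.

The function $f^u$ is again a bet of the form (2), with $\lambda$ multiplied by $1+u$. By Lemma 1, $\nu^u$ is therefore interior, and

$$D^u:=D(\nu^u,\sigma_*^2)=\mathbb E_{\nu^u}\log f^u.\tag{7}$$

We write $\mathbb E^u$ for expectation in the instance with $\nu_i$ replaced by $\nu^u$.

### E. Lower bound on misallocation

**Theorem 2.** *Fix a uniformly logarithmic policy, an instance with $\sigma_*^2<1/4$, and an arm $i\ne*$. There are a constant $C$ and a set $\mathcal N$ of horizons such that the following hold for all $n\in\mathcal N$.*

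*(a) For either type of arm,*
$$D_i\,\mathbb E[s_i(n)]\ge\log n-(3-\chi)\log\log n-C .$$

*(b) If arm $i$ is interior, then for every Borel set $\mathcal U\subseteq[-\eta,\eta]$ of Lebesgue measure $|\mathcal U|>0$,*
$$\frac1{|\mathcal U|}\int_{\mathcal U}D^u\,\mathbb E^u[s_i(n)]\,du\ge\log n-\Big(\frac52-\chi\Big)\log\log n+\log|\mathcal U|-C .$$

*If $\chi=0$, the set $\mathcal N$ contains all large $n$. If $\chi=1$, it contains at least half of $2^{J+1},\dots,2^{2J}$ for every large $J$.*

*Proof:* See Appendix E. ∎

Part (a) with $\chi=0$ is the argument of [9] adapted to the variance. The anytime case adds an averaging over time, and part (b) adds a mutual information term.

**Corollary 1.** *In the setting of Theorem 2(b), for almost every $u\in[-\eta,\eta]$,*
$$\limsup_{n\to\infty}\Big(D^u\,\mathbb E^u[s_i(n)]-\log n+\big(\tfrac52-\chi\big)\log\log n\Big)>-\infty .$$

*Proof:* Otherwise, by Egorov's theorem, the expression tends to $-\infty$ uniformly on a set $\mathcal U$ of positive measure. This contradicts Theorem 2(b). ∎

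Thus a uniformly logarithmic policy with the same horizon information cannot save a diverging number of pulls over `MIX-VV` on any boundary arm. On interior arms, it can do so only for a null set of perturbations.

The null set cannot be removed. Fix an interior $\theta$ and add $\frac1{20}(s\lambda_{\theta,v})^2\prod_jf_{\theta,v}(X_j)$ to (5). The constant $0.95$ in Appendix B grows by less than $0.03$, so Lemma 2 still holds, with a new $C_\epsilon$. Lemma 3, and hence Theorem 1(b), now holds at this $\theta$ with $\kappa=3$.

## III. Extension to Mean Maximization

Suppose now that the best arm is the unique arm of largest mean $\mu_*$. In Section II, replace variances by means, sample variances by sample means, and the upper limit $1/4$ by $1$. Thus $\delta_i=\mu_*-\mu(\nu_i)$, and $D_i$ is the quantity $\mathcal K_{\inf}(\nu_i,\mu_*)$ of [8]. Take
$$\Theta=[0,\infty),\qquad q_\theta(x)=1+\theta-x,\qquad r_\theta=1+\theta,\qquad p\equiv2,$$
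so that $f_{\theta,v}(x)=1+\lambda_{\theta,v}(v-x)$. Let $\Pi$ put mass $1/2$ at $0$ and be standard exponential otherwise.

**Theorem 3.** *With these substitutions, Theorem 1(b), Theorem 2 and Corollary 1 hold whenever $\mu_*<1$. Theorem 1(a) holds for $n\ge e^6$, and for all $n\ge2$ with $80$ in place of $5$. Arm $i$ is boundary if and only if*
$$\mathbb E_{\nu_i}\Big[\frac{1-\mu_*}{1-X}\Big]\le1 .$$

*Proof:* See Appendix F. ∎

For a known horizon, this raises the coefficient $1$ of [8, Theorem 2] to the optimal value, $5/2$ or $3$. The algorithm of [8] also has minimax regret $\mathcal O(\sqrt{Kn})$, which we do not claim for ours.

## IV. Future Work

Our $\mathcal O(1)$ terms are not optimized, and evaluating the index requires a two-dimensional integral. A cheaper index with explicit remainders would be useful at moderate horizons. We have also not treated unbounded rewards, the Sharpe ratio, or the fixed-budget identification problem of [1].

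## V. Appendices

Throughout, $L=\log n$. We drop subscripts on $f,q,\lambda,m,r$ when they are clear.

### A. Proof of Lemma 1

**Step 1: Existence.** The function $F(\theta)=\mathbb E_\nu\log f_{\theta,v}$ is upper semicontinuous by Fatou's lemma, and $F(\theta)\le\lambda_{\theta,v}\to0$ as $|\theta|\to\infty$. Taking $m=\mu(\nu)$ and $r$ large gives $F=\lambda(v-V(\nu))+\mathcal O(\lambda^2)>0$. So $F$ attains a positive maximum at some $\theta=(a,b)$, where $f>0$ holds $\nu$-almost surely.

We have $\partial_aq=1-x$, $\partial_bq=x$, $\partial_ar=1-m$ and $\partial_br=m$. By monotone convergence, the right partial derivatives of $F$ at $\theta$ are $-\lambda p_0$ and $-\lambda p_1$, where
$$p_0=1-m-\mathbb E_\nu\frac{1-X}{f(X)},\qquad p_1=m-\mathbb E_\nu\frac{X}{f(X)} .$$
Maximality gives $p_0,p_1\ge0$. If $a>0$, then $(1-x)/q\le1/a$, so the derivative in $a$ is two-sided and vanishes. Hence $ap_0=0$, and likewise $bp_1=0$.

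Let $\nu^\dagger$ be the measure $f^{-1}d\nu$ plus masses $p_0$ at $0$ and $p_1$ at $1$. It has total mass $1$ and mean $m$. Since $f(0)=\lambda a$ and $f(1)=\lambda b$, we have $f\,d\nu^\dagger=d\nu$. Thus $\mathbb E_{\nu^\dagger}f=1$, and (3) gives $V(\nu^\dagger)=v$.

**Step 2: Value.** Take any pair satisfying (4). Then $\mathbb E_\nu[1/f]=\nu^\dagger(f>0)\le1$, so $\log f$ is $\nu$-integrable. If $V(\nu')>v$ and $I(\nu,\nu')<\infty$, Jensen's inequality and (3) give
$$\mathbb E_\nu\log f-I(\nu,\nu')\le\log\mathbb E_{\nu'}f\le0 .$$
For the reverse inequality, let $\beta$ be the fair coin on $\{0,1\}$, and let $\nu'_\epsilon=(1-\epsilon)\nu^\dagger+\epsilon\beta$. Since $V$ is concave,

$$V(\nu'_\epsilon)\ge v+\epsilon\big(\tfrac14-v\big),\qquad \frac{d\nu}{d\nu'_\epsilon}\le\frac f{1-\epsilon}.\tag{8}$$

Letting $\epsilon\to0$ proves $D(\nu,v)=\mathbb E_\nu\log f$.

If $V(\nu')>v$, then $v<\mathbb E_{\nu'}(X-\mu(\nu))^2\le V(\nu)+\mathrm{TV}(\nu,\nu')$. Pinsker's inequality gives $D(\nu,v)\ge2(v-V(\nu))^2$.

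**Step 3: Uniqueness.** Suppose $\theta'$ also has the stated property, and write $f'=f_{\theta',v}$. Step 2 gives $\mathbb E_\nu\log(f'/f)=0$, while $\mathbb E_\nu[f'/f]\le\mathbb E_{\nu^\dagger}f'\le1$. Since $\log y<y-1$ for $y\neq1$, we get $f'=f$ $\nu$-almost surely and $\mathbb E_{\nu^\dagger}f'=1$. By (3), $m_{\theta'}=\mu(\nu^\dagger)=m_\theta$. As $D(\nu,v)>0$, the bet $f$ is not almost surely $1$, so (2) forces $\lambda_{\theta',v}=\lambda_{\theta,v}$. Hence $\theta'=\theta$. ∎

### B. Proof of Lemma 2

We use Ville's inequality: a nonnegative supermartingale started at $M_0$ ever exceeds $g$ with probability at most $M_0/g$.

Let $h_\theta=\epsilon+(m_\theta-\mu(\nu))^2$. By (3),
$$M_s(\theta)=e^{s\lambda_{\theta,v}h_\theta}\prod_{j\le s}f_{\theta,v}(X_j)$$
is a nonnegative supermartingale started at $1$. Since $\sup_{y\ge0}y^pe^{-yh}=(p/(eh))^p$,
$$W_s(v)\le\int\Big(\frac{p(\theta)}{e\,h_\theta}\Big)^{p(\theta)}M_s(\theta)\,\Pi(d\theta).$$

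The origin has $\Pi$-mass $1/4$. On its complement, $b-a$ has density $(\frac18+\frac14)e^{-|y|}$, so $m_\theta$ has density at most $3/4$. Also, $\int_{\mathbb R}(\epsilon+y^2)^{-5/2}dy=4/(3\epsilon^2)$. The right side above is therefore a supermartingale with initial value at most
$$\Big[e^{-2}+\Big(\frac5{2e}\Big)^{5/2}\Big]\epsilon^{-2}<0.95\,\epsilon^{-2}.$$
This proves the first bound.

For the second, let $k=1+\epsilon/2$. Jensen's inequality and $f\le e^\lambda$ give
$$W_s(v)^k\le\int(s\lambda)^{pk}e^{-s\lambda\epsilon/2}M_s(\theta)\,\Pi(d\theta)\le C_\epsilon\int M_s(\theta)\,\Pi(d\theta).$$
A second application of Ville's inequality completes the proof. ∎

### C. Proof of Lemma 3

Put $w=v-\epsilon$, $\lambda=\lambda_{\theta,v}$ and $G(\theta')=\prod_{j\le s}f_{\theta',w}(X_j)$. We have
$$f_{\theta,w}=\frac{f_{\theta,v}}{1+\lambda\epsilon}\ge e^{-\lambda\epsilon}f_{\theta,v}.$$
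So it suffices to prove $W_s(w)\ge c\,s^{\kappa(\theta)-1}G(\theta)$. For $\theta=0$, this follows from the atom of $\Pi$, because $\lambda_{0,w}\ge1/r_0$.

Otherwise, let $d\in\{1,2\}$ be the number of positive coordinates of $\theta$, and let $\rho$ be half the smallest of them. Let $Q$ be the $d$-dimensional cube of vectors $z$ that are supported on these coordinates and satisfy $\|z\|_\infty\le\rho/\sqrt s$. For $z\in Q$, we have $|z_1(1-x)+z_2x|\le q_\theta(x)/(2\sqrt s)$ on $[0,1]$, and so
$$q_{\theta+z}\,q_{\theta-z}\ge\Big(1-\frac1{4s}\Big)q_\theta^2 .$$
Moreover, $\frac12(r_{\theta+z}+r_{\theta-z})=r_\theta+\frac14(z_2-z_1)^2\le r_\theta+\rho^2/s$. Since $\lambda(r_\theta-w)\ge1$, the AM–GM inequality gives
$$\sqrt{(r_{\theta+z}-w)(r_{\theta-z}-w)}\le(r_\theta-w)\Big(1+\frac{\lambda\rho^2}s\Big).$$
Combining the two estimates,
$$\frac{G(\theta+z)+G(\theta-z)}2\ge\sqrt{G(\theta+z)G(\theta-z)}\ge\tfrac12e^{-\lambda\rho^2}G(\theta).$$

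On $\theta+Q$, both the $d$-dimensional density of $\Pi$ and $\lambda_{\theta+z,w}\ge1/r_{\theta+z}$ are bounded below by positive constants independent of $s$ and $w$. The cube is symmetric and has volume $(2\rho)^ds^{-d/2}$. Restricting (5) to it gives $W_s(w)\ge c\,s^{(5-d)/2}G(\theta)$, and $(5-d)/2=\kappa(\theta)-1$. ∎

### D. Proof of Theorem 1

Write $v=\sigma_*^2$ and $\delta=\delta_i$.

**Step 1: Bad rounds.** We have $\bar V_{i,s}=\frac1{s(s-1)}\sum_{j<k\le s}(X_{i,j}-X_{i,k})^2$, so changing one observation changes it by at most $1/s$. By McDiarmid's inequality, each one-sided deviation of size $y\ge0$ has probability at most $e^{-2sy^2}$.

For $0<\epsilon<v$, call a round $t\ge3$ *$\epsilon$-bad* if either of the following holds:

- $\bar V_{*,s}+\sqrt{2\log t/s}<v$ for some $2\le s<t$;
- $\sup_sW_{*,s}(v-\epsilon)>g_t$.

By (6), $B_*(t)\ge v-\epsilon$ in every other round. Let $R_\epsilon$ count the $\epsilon$-bad rounds up to $n$. The first event has probability at most $t^{-3}$. For both choices of $g_t$, we have $\sum_{t=3}^n1/g_t\le L/100$, and $\sum_{t=3}^ng_t^{-1-\epsilon/2}$ is bounded in $n$. Lemma 2 therefore yields

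$$\mathbb E R_\epsilon\le1+\frac L{100\epsilon^2},\qquad \mathbb ER_\epsilon=\mathcal O(1)\ \text{ for fixed }\epsilon .\tag{9}$$

**Step 2: Part (a).** Take $\epsilon=\delta/10$ and $\gamma=0.9\,\delta$. Suppose arm $i$ has $s\ge2$ samples and is played in a round that is not $\epsilon$-bad. Then $\bar V_{i,s}-\sigma_i^2\ge\gamma-\sqrt{2L/s}$. Each $s$ accounts for at most one pull, so
$$\begin{aligned}\mathbb E[s_i(n)]&\le3+\frac L{\delta^2}+\int_0^\infty e^{-2(\gamma\sqrt s-\sqrt{2L})_+^2}\,ds\\&=3+\frac L{\delta^2}+\frac{2L+\sqrt{\pi L}+1/2}{0.81\,\delta^2}.\end{aligned}$$
For $L\ge6$, this is at most $3+4.5L/\delta^2\le5L/\delta^2$. For $L<6$, we use $s_i(n)\le n\le80L$ and $\delta\le1/4$.

**Step 3: Crossing times.** For part (b), write $f=f_{\theta_i,v}$, $\lambda=\lambda_{\theta_i,v}$, $Z_j=\log f(X_{i,j})$ and $S_s=\sum_{j\le s}Z_j$. Then $Z_j\le\lambda$, $\mathbb EZ_j=D_i>0$ and $\mathbb Ee^{-Z_j}\le1$. Let $c$ be the constant of Lemma 3, and define
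$$\tau(\epsilon,g)=\inf\{s\ge1:W_{i,s}(v-\epsilon)>g\}.$$

By Cauchy–Schwarz, $\mathbb Ee^{-Z_1/2}\le1$. Equality would force $Z_1=0$ almost surely, so the inequality is strict. Fix $\epsilon_0\in(0,v)$ with $\varrho:=e^{\lambda\epsilon_0/2}\,\mathbb Ee^{-Z_1/2}<1$. Lemma 3 and Markov's inequality give, for $s\ge1$,
$$\mathbb P(\tau(\epsilon_0,g)>s)\le\mathbb P\big(c\,e^{S_s-s\lambda\epsilon_0}\le g\big)\le\sqrt{g/c}\;\varrho^s .$$
Summing these tails, capped at $1$, we obtain

$$\mathbb E\,\tau(\epsilon_0,g_n)=\mathcal O(L),\qquad \mathbb E\Big(\tau(\epsilon_0,L^3)-\frac L{2\lambda}\Big)_+=o(1).\tag{10}$$

Next, let
$$y=\log\frac{g_n}c-(\kappa_i-1)\log\frac L{2\lambda}=L-(\kappa_i-\chi)\log L+\mathcal O(1),$$
and $T=\inf\{s\ge1:S_s-s\lambda/L>y\}$. Take $n$ so large that $y\ge L/2$, $\lambda/L<D_i$ and $1/L<\epsilon_0$.

The increments of this walk are at most $\lambda$. Wald's identity at $T\wedge k$ therefore gives $(D_i-\lambda/L)\,\mathbb E[T\wedge k]\le y+\lambda$. Letting $k\to\infty$,

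$$\mathbb ET\le y/D_i+\mathcal O(1).\tag{11}$$

The same bound on the increments gives $T\ge L/(2\lambda)$. By Lemma 3,
$$W_{i,T}(v-1/L)>c\,\big(L/(2\lambda)\big)^{\kappa_i-1}e^y=g_n .$$
Hence $\tau(1/L,g_n)\le T$.

**Step 4: Part (b).** Let $\mathcal G=\{\sup_sW_{*,s}(v-1/L)\le L^3\}$. This event is independent of the sequence $(X_{i,j})_j$, and $\mathbb P(\mathcal G^c)\le1/L$ by Lemma 2.

By (6), if arm $i$ is played in round $t$ and $B_*(t)\ge v-\epsilon>0$, then $s_i(t)\le\max\{2,\tau(\epsilon,g_t)\}$. Apply this to the last round $t\le n$ that is not $\epsilon_0$-bad and in which arm $i$ is played, if there is one. We may always take $\epsilon=\epsilon_0$. If $\mathcal G$ holds and $g_t\ge L^3$, we may take $\epsilon=1/L$. All later pulls of arm $i$ occur in $\epsilon_0$-bad rounds, and $g_t\le g_n$. Therefore
$$s_i(n)\le2+R_{\epsilon_0}+\max\{T,\tau(\epsilon_0,L^3)\}+\mathbb I\{\mathcal G^c\}\,\tau(\epsilon_0,g_n).$$

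By (9), (10) and independence, the second and fourth terms have bounded expectation. Since $T\ge L/(2\lambda)$, (10) shows that the maximum has expectation at most $\mathbb ET+o(1)$. Now (11) gives the claim. ∎

### E. Proof of Theorem 2

For a boundary arm, only $u=0$ is used, with $\nu^0=\nu_i$ and $f^0=f=f_{\theta_i,\sigma_*^2}$. Equation (7) still holds in that case. Below, $n$ is large, and $C$ denotes constants that depend only on the instance and $A$.

**Step 1: The alternative.** Replace arm $i$ by $\nu'=(1-\epsilon)\nu_i^\dagger+\epsilon\beta$, with $\beta$ as in (8) and $0<\epsilon\le1/2$. Let $\mathbb P'$ denote the law of the history in this instance. By (8), arm $i$ is now the best arm, and every gap is at least $\epsilon(1/4-\sigma_*^2)$. The misallocation at any horizon $N\ge2$ is therefore at most $C\epsilon^{-2}\log N$.

Let $Y_n$ count the rounds in $(n/2,n]$ in which arm $i$ is not played.

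- If $\chi=0$, take $\epsilon=1/L$. Then $\mathbb E'Y_n\le CL^3$ for every large $n$.
- If $\chi=1$, fix a large $J$ and take $\epsilon=1/J$. The policy does not depend on the horizon and the dyadic blocks are disjoint, so $\sum_{j=J+1}^{2J}\mathbb E'Y_{2^j}\le CJ^3$. At least half of these terms are at most $2CJ^2$. Put the corresponding horizons in $\mathcal N$. They satisfy $J\log2<L\le2J\log2$.

In both cases, each $n\in\mathcal N$ has an alternative, independent of $u$, with $\epsilon\le2/L$ and $\mathbb E'Y_n\le CL^{3-\chi}$.

Let $\mathcal E=\{Y_n\ge n/4\}$. On its complement, $s_i(n)>n/4$. Also, $\mathbb E^u[s_i(n)]\le CL$ uniformly in $u$, because the gaps are bounded below. Markov's inequality gives

$$\mathbb P'(\mathcal E)\le CL^{3-\chi}/n,\qquad \mathbb P^u(\mathcal E)\ge1-CL/n.\tag{12}$$

**Step 2: Change of measure.** We have $d\nu^u/d\nu'\le f^u/(1-\epsilon)$. The chain rule for the history up to round $n$, together with (7), gives

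$$I(\mathbb P^u,\mathbb P')=\mathbb E^u[s_i(n)]\,I(\nu^u,\nu')\le\mathbb E^u[s_i(n)]\,(D^u+2\epsilon)\le D^u\,\mathbb E^u[s_i(n)]+C.\tag{13}$$

Let $\bar{\mathbb P}$ be any mixture of the laws $\mathbb P^u$. Data processing and (12) give

$$I(\bar{\mathbb P},\mathbb P')\ge\bar{\mathbb P}(\mathcal E)\log\frac1{\mathbb P'(\mathcal E)}-\log2\ge L-(3-\chi)\log L-C.\tag{14}$$

Taking $\bar{\mathbb P}=\mathbb P^0$ proves (a).

**Step 3: Estimating $u$ from the history.** Let $B=2+4\lambda_{\theta_i,\sigma_*^2}$, so that $d\nu^u/d\nu'\le B$. Put $k=\lfloor L/(2\log B)\rfloor$. The event $\{s_i(n)<k\}$ is contained in $\mathcal E$, and on it $d\mathbb P^u/d\mathbb P'\le B^k\le\sqrt n$. By (12),
$$\mathbb P^u(s_i(n)<k)\le CL^3/\sqrt n .$$

Let $w=\mathbb E_{\nu_i}f-1\ge D_i>0$. Then $\mathbb E_{\nu^u}f=1+(1+u)w$. Hence
$$\tilde u=\frac1w\Big(\frac1k\sum_{j\le k}f(X_{i,j})-1\Big)-1$$
has mean $u$ and variance at most $C/k$. The estimator $\hat u=\tilde u\,\mathbb I\{s_i(n)\ge k\}$ is a function of the history, and

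$$\mathbb E^u(\hat u-u)^2\le C/k+\mathbb P^u(s_i(n)<k)\le C/L.\tag{15}$$

**Step 4: Final bound.** Draw $u$ uniformly from $\mathcal U$, and let $\bar{\mathbb P}$ be the resulting law of the history. Let $\mathrm{MI}$ be the mutual information between $u$ and the history.

The differential entropy of $u$ is $\log|\mathcal U|$. Its conditional entropy given the history is at most $\frac12\log\big(2\pi e\,\mathbb E(\hat u-u)^2\big)$, since the Gaussian maximizes entropy for a given second moment [20, Ch. 8]. By (15),
$$\mathrm{MI}\ge\log|\mathcal U|+\tfrac12\log L-C .$$
The chain rule also gives
$$\frac1{|\mathcal U|}\int_{\mathcal U}I(\mathbb P^u,\mathbb P')\,du=\mathrm{MI}+I(\bar{\mathbb P},\mathbb P').$$
Combining these two relations with (13) and (14) proves (b). ∎

### F. Proof of Theorem 3

Relation (3) becomes $0\le f\le1+\lambda$ and $\mathbb E_\nu f=1-\lambda(\mu(\nu)-v)$. We check the three lemmas.

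*Lemma 1.* As before, $F$ is upper semicontinuous, is at most $\lambda$, and is positive for large $\theta$. So it has a positive maximum. The right derivative there is $-\lambda p_1$, where $p_1=1-\mathbb E_\nu[1/f]$. Thus $p_1\ge0$ and $\theta p_1=0$.

Let $\nu^\dagger$ be $f^{-1}d\nu$ plus mass $p_1$ at $1$. Then $f\,d\nu^\dagger=d\nu$, which forces $\mu(\nu^\dagger)=v$. Step 2 holds with $\beta$ the unit mass at $1$ and with $\mu(\nu')-\mu(\nu)\le\mathrm{TV}(\nu,\nu')$. In Step 3, the almost sure equality $f'=f$ directly gives $\lambda_{\theta',v}=\lambda_{\theta,v}$.

This construction of $\nu^\dagger$ works at $\theta=0$ whenever $\mathbb E_\nu[1/f_{0,v}]\le1$, and that condition is necessary by Step 2. Uniqueness then gives the stated criterion for boundary arms.

*Lemma 2.* Take $h_\theta=\epsilon$. The dominating supermartingale starts at $4/(e\epsilon)^2\le\epsilon^{-2}$. The proof of the second bound is unchanged.

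*Lemma 3.* At $\theta=0$, the atom gives the factor $s^2$. For $\theta>0$, integrate over $|z|\le\theta/(2\sqrt s)$. Here $|z|\le q_\theta/(2\sqrt s)$ and $r_\theta$ is affine, so both estimates of Appendix C hold. The resulting factor is $s^{2-1/2}=s^{\kappa(\theta)-1}$.

Appendices D and E now apply, with Hoeffding's inequality in place of McDiarmid's and $1-\mu_*$ in place of $1/4-\sigma_*^2$. The perturbed density $f^u$ is again a bet with $\lambda$ multiplied by $1+u$, so (7) holds. The bound $\delta\le1/4$ was used only for $L<6$, where we now have $n\le80L\le80L/\delta^2$. ∎
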